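\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\dd}{\mathrm d}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\bf Species sampling priors with an exact credibility formula\\ for the Gini--Simpson index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Pitman--Yor prior, and under the dynamic Dirichlet mixture recently proposed for diversity studies by Bissiri, Corradin and Ongaro, the Bayes estimator of the Gini--Simpson index is a weighted average of Simpson's unbiased estimator and an updated prior guess, with weights that do not depend on the data. We determine all species sampling priors with this property, without regularity assumptions. They are exactly the mixtures of two-parameter Poisson--Dirichlet laws with a common strength parameter. In particular, the dynamic Dirichlet mixture is the only such prior with finitely many species, and a posterior mean that is a nonconstant affine function of Simpson's estimator singles out the Pitman--Yor and symmetric Dirichlet priors, apart from a trivial case. The proof shows that the weighted average formula forces the prior to be stationary for a diffusion of competing species in a random environment. We classify the stationary laws of this diffusion. This extends to the whole two-parameter family the Gaussian case of the dynamical characterization of $\PD(\sigma,0)$ due to Ruzmaikina, Aizenman and Arguin.

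\medskip
\noindent{\bf Keywords:} Gini--Simpson index, Species sampling, Poisson--Dirichlet distribution, Posterior linearity, Competing particle systems
\end{abstract}

\section{Introduction}

The diversity of a population with species frequencies $P_1,P_2,\dots$ is often summarized by the Gini--Simpson index $S=1-\sum_jP_j^2$. If a sample of size $n$ contains $k_n$ species with counts $n_1,\dots,n_{k_n}$, the unbiased estimator of \citet{Sim49} is
\[
 \hat S_n=1-\sum_{j=1}^{k_n}\frac{n_j(n_j-1)}{n(n-1)}.
\]
A Bayesian analysis of this single number requires a prior for the whole sequence of frequencies. Prior and posterior moments of $S$ under Gibbs-type priors were computed by \citet{Cer12,Cer14}.

\citet{Bis26} compared several priors through the estimators they produce. For the symmetric Dirichlet prior with a known number of species, and for the Pitman--Yor prior, they found that the posterior mean of $S$ is a convex combination of $\hat S_n$ and the prior mean. When the number $K$ of species is finite but unknown, the usual mixture of symmetric Dirichlet laws gives a much less transparent expression, whose weights depend on the data. They therefore advocated the dynamic Dirichlet mixture, in which the Dirichlet parameter is $\theta/K$. This model comes from the literature on mixtures \citep{Mcc08,Fru21}, and it gives
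\begin{equation}\label{eq:ddm}
 \E[S\mid\text{data}]=q^\theta_n\hat S_n+(1-q^\theta_n)\,
 \E\Big[\frac{\theta}{\theta+1}\Big(1-\frac1K\Big)\,\Big|\,\text{data}\Big],
 \qquad q_n^\theta=\frac{n(n-1)}{(\theta+n)(\theta+n+1)}.
\end{equation}
The weight of the empirical estimate is known before sampling, and the guess toward which it is shrunk is updated by Bayes' rule. Borrowing an actuarial term \citep{Buh67}, we call such an identity a credibility formula.

A comparison of a few models leaves open whether \eqref{eq:ddm} is one convenient construction among many. We show that it is the only one with finitely many species, and we find all the others. The contributions are the following.
\begin{itemize}
\item[(a)] A species sampling prior has a credibility formula if and only if it is a two-parameter Poisson--Dirichlet prior with a fixed strength parameter and a possibly random discount (Theorem~\ref{th:main}). No form is assumed for the weights, the guess or the prior.
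\item[(b)] As consequences we obtain characterizations of the dynamic Dirichlet mixture (Corollary~\ref{cor:fin}), of the Pitman--Yor prior with a random discount (Corollary~\ref{cor:inf}), and of the unmixed two-parameter family (Corollary~\ref{cor:aff}).
\item[(c)] We classify the stationary laws of a stochastic replicator diffusion with any number of species, finite or infinite (Theorem~\ref{th:dyn}). This is the main step in the proof of (a).
\end{itemize}

Results (a) and (b) are in the tradition of \citet{Dia79}, who characterized conjugate priors by posterior linearity, and of the sufficientness postulates for species sampling models \citep{Lo91,Zab97,Bac17}. A characterization of the two-parameter family by deletion properties is given by \citet{Gne10}. Those results constrain the posterior mean of the whole mean parameter, or the predictive probability of each species, or the law of a partition. Here only the posterior mean of one scalar, nonlinear functional is constrained, and the constraint contains an arbitrary unknown function of the frequencies.

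The closest antecedent of (c) is the theorem of \citet{Ruz05} on competing particles, in the form given by \citet{Arg07}: a law on frequencies that is invariant under independent random reweighting is a mixture of the laws $\PD(\sigma,0)$. Arguin asked whether the full two-parameter family has a characterization of this kind. Theorem~\ref{th:dyn} provides one for Gaussian reweighting, and uses his result as an ingredient. Other Markov processes with stationary law $\PD(\sigma,\theta)$ are known, such as the diffusion of \citet{Pet09}, whose generator depends on both parameters and has a unique stationary law. Our generator depends on $\theta$ only, and $\sigma$ indexes its ergodic laws. In this respect it resembles the infinite Atlas model, for which \citet{Sar17} found a one-parameter family of stationary laws and conjectured that their mixtures are the only ones.

Section~\ref{sec:prior} introduces the priors. Section~\ref{sec:post} states the characterization, and Section~\ref{sec:dyn} the dynamical results behind it. Section~\ref{sec:disc} is a short discussion. All proofs are in the appendix.

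\section{Prior models}\label{sec:prior}

A prior is a probability measure $\nu$ on the compact metrizable space
\[
 \nabla=\Big\{x_1\ge x_2\ge\dots\ge0:\ \sum_jx_j\le1\Big\},
\]
endowed with the product topology. We write $\nu(f)=\int f\,\dd\nu$ and let $P\sim\nu$. Given $P=x$, the observations $X_1,X_2,\dots$ are independent. Each belongs to species $j$ with probability $x_j$, and with probability $x_0=1-\sum_{j\ge1}x_j$ to a species that is never seen again. Probabilities and expectations given $P=x$ are denoted by $\Prob_x$ and $\E_x$. Labels carry no information, so the data are the partition $\Pi_n$ of $\{1,\dots,n\}$ into species. The laws of the $\Pi_n$ determine $\nu$, and $P$ is almost surely a function of the sequence $(\Pi_n)$ \citep[Chapter~2]{Pit06}.

We put $p_r(x)=\sum_{j\ge1}x_j^r$ for $r\ge2$, $H=p_2$ and $S=1-H$. A point $x$ is \emph{proper} if $x_0=0$, and then $K(x)$ is its number of positive coordinates. A prior is proper if it is concentrated on proper points. It is \emph{trivial} if it is concentrated on the two points $\mathbf 0=(0,0,\dots)$ and $\mathbf 1=(1,0,\dots)$, that is, if $S\in\{0,1\}$ almost surely.

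For $\theta>-1$ consider the compact set
\[
 \Sigma_\theta=\begin{cases}\{-\theta/k:k=1,2,\dots\}\cup[0,1],&\theta>0,\\ [-\theta,1],&-1<\theta\le0.\end{cases}
\]
For $\sigma\in\Sigma_\theta$, the Poisson--Dirichlet prior $\PD(\sigma,\theta)$ with discount $\sigma$ and strength $\theta$ is determined by the prediction rule
\begin{equation}\label{eq:pred}
 \Prob(X_{n+1}\text{ belongs to the $j$th observed species}\mid\Pi_n)=\frac{n_j-\sigma}{\theta+n}.
\end{equation}
For $\sigma=-\theta/k<0$ it is the ranked symmetric Dirichlet law on $k$ species with parameter $\theta/k$. For $0\le\sigma<1$ and $\sigma>-\theta$ it is the Pitman--Yor prior, which is proper with $K=\infty$. The endpoints $\sigma=-\theta$ and $\sigma=1$ give the point masses at $\mathbf 1$ and $\mathbf 0$. For fixed $\theta$, the map $\sigma\mapsto\PD(\sigma,\theta)$ is weakly continuous, and $\sigma$ can be read off almost surely from $P$, through the number of species or the decay of the frequencies \citep[Chapter~3]{Pit06}.

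The priors that will appear in the characterization are
\begin{equation}\label{eq:mix}
 \nu=\int_{\Sigma_\theta}\PD(\sigma,\theta)\,\kappa(\dd\sigma),
\end{equation}
where $\theta>-1$ is fixed and $\kappa$ is a probability measure. The dynamic Dirichlet mixture $\mathrm{DDM}(\theta,\pi)$ is the case in which $\theta>0$ and $\kappa$ is the law of $-\theta/K$, with $K\sim\pi$ on the positive integers.

\section{Posterior inference for the Gini--Simpson index}\label{sec:post}

Given constants $q_n\in(0,1)$ and a measurable function $W:\nabla\to[0,1]$, put
\[
 e_n=\E[S\mid\Pi_n]-q_n\hat S_n-(1-q_n)\,\E[W(P)\mid\Pi_n],\qquad n\ge2.
\]
We say that $\nu$ \emph{has a credibility formula} if $(q_n)$ and $W$ can be chosen so that $e_n=0$ almost surely for every $n\ge2$.

Nothing is gained by replacing $\E[W(P)\mid\Pi_n]$ with an arbitrary $[0,1]$-valued martingale $W_n$, such as the posterior mean of a hyperparameter. The formula would make $W_n$ symmetric in the observations, so its limit would be a function of $P$ by the Hewitt--Savage law. The value $q_n=0$ is excluded because every prior satisfies the formula with $q_n=0$ and $W=S$.

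\begin{theorem}\label{th:main}
For any prior $\nu$ on $\nabla$ the following are equivalent.
\begin{itemize}
\item[(i)] $\nu$ has a credibility formula.
\item[(ii)] For some choice of $(q_n)$ and $W$, $\ \liminf_{n\to\infty}n^2q_n^{-1}\,\E|e_n|=0$.
\item[(iii)] $\nu$ has the form \eqref{eq:mix} for some $\theta>-1$ and some $\kappa$.
\end{itemize}
In this case the formula holds with $q_n=q_n^\theta$ and $W=(\theta+\sigma)/(\theta+1)$.
\end{theorem}

The implication from (iii) to (i) is the computation of \citet{Bis26}, averaged over $\sigma$. The new statement is the converse. Condition (ii) shows that it is enough to have the formula for infinitely many sample sizes and, if the weights stay away from zero, only up to an error $o(n^{-2})$.

\subsection{Priors with a finite number of species}

\begin{corollary}\label{cor:fin}
A proper prior with $K<\infty$ almost surely has a credibility formula if and only if it is $\mathrm{DDM}(\theta,\pi)$ for some $\theta>0$ and some $\pi$.
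\end{corollary}

Thus the form of the estimator forces both the Dirichlet law of the frequencies given $K$ and the inverse proportionality of its parameter to $K$. It leaves the prior on $K$ completely free. In particular, the usual mixture with a fixed Dirichlet parameter has no credibility formula as soon as $K$ can take two values larger than one.

\subsection{Priors with an infinite number of species}

\begin{corollary}\label{cor:inf}
A proper prior with $K=\infty$ almost surely has a credibility formula if and only if it is a Pitman--Yor prior with a fixed strength and a possibly random discount.
\end{corollary}

The two parameters therefore behave differently in a hierarchical model. A hyperprior on the discount preserves the formula. A nondegenerate hyperprior on the total mass of a Dirichlet process destroys it, whatever weights and guess are used.

\subsection{Affine posterior estimates}

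If $S$ is constant under the prior, its posterior mean is trivially affine in $\hat S_n$. Otherwise we have the following analogue of the Diaconis--Ylvisaker theorem.

\begin{corollary}\label{cor:aff}
Let $\nu$ be nontrivial with $\Var(S)>0$. There are constants $a_n,b_n$ such that $\E[S\mid\Pi_n]=a_n+b_n\hat S_n$ almost surely for infinitely many $n$ if and only if $\nu$ is a Pitman--Yor prior or a symmetric Dirichlet prior with a fixed number of species.
\end{corollary}

\section{Dynamical characterization of the priors}\label{sec:dyn}

\subsection{From the posterior mean to a stationarity equation}

Let $\mathcal A$ be the algebra of polynomials in $p_2,p_3,\dots$. It is dense in $C(\nabla)$. It is also the set of functions $x\mapsto\E_x[g(\Pi_m)]$, with $m$ and $g$ arbitrary. Indeed, $p_{r_1}\cdots p_{r_l}$ is the probability that each of $l$ prescribed disjoint groups of observations consists of one species, and indicators of such events span the functions of $\Pi_m$ by M\"obius inversion.

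Let $D_i$ be the derivative at $t=0$ along the flow that multiplies $x_i$ by $e^t$ and then renormalizes all masses, including $x_0$. Thus $D_ix_j=x_j(\ind_{[i=j]}-x_i)$ and $D_ip_r=r(x_i^r-x_ip_r)$. For $\theta\in\R$ define
\[
 A=\sum_{i\ge1}x_iD_i,\qquad L=\sum_{i\ge1}(D_i^2-D_i),\qquad G_\theta=L-\theta A.
\]
These operators map $\mathcal A$ into itself, and
\begin{equation}\label{eq:ALp}
 Ap_r=r(p_{r+1}-Hp_r),\qquad Lp_r=r\big[(r-1)p_r-2rp_{r+1}+(r+1)Hp_r\big].
\end{equation}

\begin{proposition}\label{pr:red}
\begin{itemize}
\item[(i)] If $f(x)=\E_x[g(\Pi_m)]$ and $n\ge\max(m,2)$, then for every $x\in\nabla$
\begin{equation}\label{eq:key}
 \E_x\big[g(\Pi_m)(S-\hat S_n)\big]=\frac{Lf(x)+2nAf(x)}{n(n-1)}.
\end{equation}
\item[(ii)] If a nontrivial prior satisfies condition (ii) of Theorem~\ref{th:main}, then for some $\theta\in\R$
\begin{equation}\label{eq:stat}
 \nu(G_\theta f)=0\qquad\text{for all }f\in\mathcal A.
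\end{equation}
\end{itemize}
\end{proposition}

The weights and the guess have disappeared from \eqref{eq:stat}. For $\theta=0$ these equations are of the same type as the stochastic stability identities of \citet{Aiz98} in spin glass theory.

\subsection{Stationary laws}

Let $B_1,B_2,\dots$ be independent Brownian motions with $\Var B_i(t)=2t$. Given a proper $x$, let the log-abundances of the species with $x_i>0$ evolve by
\begin{equation}\label{eq:sde}
 y_i(t)=\log x_i+B_i(t)-\theta\int_0^tx_i(s)\,\dd s,\qquad
 x_i(t)=e^{y_i(t)-V(t)},\qquad V(t)=\log\sum_je^{y_j(t)}.
\end{equation}
Every species is subject to independent environmental noise. It is penalized in proportion to its frequency if $\theta>0$, and favored if $\theta<0$. The frequencies $x(t)$ form a diffusion with generator $G_\theta$. With finitely many species this is a stochastic replicator equation \citep{Fud92}, and Dirichlet stationary laws for random environment models of this kind go back to \citet{Gil77}. We call a proper prior \emph{invariant} if it is invariant for the decreasing rearrangement of $x(t)$.

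\begin{theorem}\label{th:dyn}
\begin{itemize}
\item[(i)] If $\theta>-1$, the priors satisfying \eqref{eq:stat} are exactly the mixtures \eqref{eq:mix}.
\item[(ii)] If $\theta\le-1$, they are exactly the trivial priors.
\item[(iii)] A proper prior is invariant for \eqref{eq:sde} if and only if it satisfies \eqref{eq:stat}.
\end{itemize}
\end{theorem}

The discount appears in the proof as the growth rate $\lim_{t\to\infty}V(t)/t$ of the total abundance. With infinitely many species there are two regimes. If the rate is positive, each species accumulates a finite penalty over its whole history. Removing the penalties gives a stationary system without interaction, and the two systems turn out to have the same null sets. If the rate is not positive, we integrate by parts on path space and obtain a one-sided version of the prediction rule \eqref{eq:pred}, which must then be an equality.

\section{Discussion}\label{sec:disc}

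An analyst who wants to shrink Simpson's estimator toward a coherently updated guess, with weights fixed in advance, has exactly two things to choose: the number $\theta$ and the law of the discount. This gives an axiomatic basis for the dynamic Dirichlet mixture. It also shows that this model and the Pitman--Yor prior are parts of a single family, within which the finiteness of the number of species can itself be left uncertain.

The argument uses in an essential way that the weights are nonrandom and that the index is quadratic, since these two facts lead to a single second-order operator. We do not know which priors make $\E[S\mid\Pi_n]$ a general, nonlinear function of $\hat S_n$, nor whether the Shannon index admits a similar characterization.

\appendix

\section{Preliminary results}

Throughout, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$, and $\mathbf e_i$ is the $i$th unit vector.

\subsection{Facts on the Poisson--Dirichlet prior}

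Under $\PD(\sigma,\theta)$, two applications of \eqref{eq:pred} give
\begin{align*}
 \E[H\mid\Pi_n]=\Prob(X_{n+1}=X_{n+2}\mid\Pi_n)
 &=\frac{\sum_j(n_j-\sigma)(n_j+1-\sigma)+(\theta+k_n\sigma)(1-\sigma)}{(\theta+n)(\theta+n+1)}\\
 &=\frac{\sum_jn_j(n_j-1)+(1-\sigma)(\theta+2n)}{(\theta+n)(\theta+n+1)}.
\end{align*}
Since $(\theta+n)(\theta+n+1)-n(n-1)=(\theta+1)(\theta+2n)$, this is the formula of \citet{Bis26}. We record it together with their expression for the prior variance:
\begin{equation}\label{eq:pdpost}
 \E[S\mid\Pi_n]=q_n^\theta\hat S_n+(1-q_n^\theta)\frac{\theta+\sigma}{\theta+1},\qquad
 \Var(S)=\frac{2(1-\sigma)(\theta+\sigma)}{(\theta+1)^2(\theta+2)(\theta+3)}.
\end{equation}
We also use the following published results.
\begin{itemize}
\item[(F1)] \citep{Pit97} Let $0<\alpha<1$. Under $\PD(\alpha,0)$ the ranked frequencies are proportional to $\Gamma_n^{-1/\alpha}$, where $\Gamma_1<\Gamma_2<\dots$ are the points of a unit rate Poisson process. For $\theta>-\alpha$, the law $\PD(\alpha,\theta)$ is absolutely continuous with respect to $\PD(\alpha,0)$.
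\item[(F2)] \citep[Theorem~2]{Arg07} Let $\xi$ be a random proper point of $\nabla$ with $\xi_1<1$ almost surely. Let $U_1,U_2,\dots$ be i.i.d.\ positive variables, independent of $\xi$, having a density and finite moments of all real orders. If the decreasing rearrangement of $(\xi_iU_i/\sum_j\xi_jU_j)_i$ has the law of $\xi$, then this law is a mixture of the laws $\PD(\alpha,0)$, $0<\alpha<1$.
\end{itemize}

\subsection{Construction of the diffusion}\label{app:constr}

Let $\Delta=\{x\in\ell^1:x\ge0,\ \|x\|_1=1\}$. Fix $T$, and put $B_j^*=\sup_{t\le T}|B_j(t)|$. For $x\in\Delta$ we have $\sum_jx_je^{B_j^*}<\infty$ almost surely, so $\omega(t)=(x_je^{B_j(t)})_j$ is a continuous path in $\ell^1$. In terms of $I_i(t)=\int_0^tx_i(s)\,\dd s$, equation \eqref{eq:sde} is the ordinary differential equation
\[
 I'(t)=\Psi(\omega(t),I(t)),\quad I(0)=0,\qquad
 \Psi(\omega,I)_i=\frac{\omega_ie^{-\theta I_i}}{\sum_j\omega_je^{-\theta I_j}}.
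\]
As a map from $\ell^1\times\ell^1$ to $\ell^1$, $\Psi$ is smooth near each point with $\omega\ge0$, $\omega\ne0$, and it has norm one at such points. For $\|I\|_1\le T$, each of its derivatives that involves $r$ differentiations in $\omega$ is bounded by a constant times $\|\omega\|_1^{-r}$. Hence there is a unique solution, it satisfies $\|I(t)\|_1=t$, and it depends smoothly on the path $\omega$. Uniqueness gives the Markov property.

Let $\partial_i$ denote differentiation with respect to the initial value $x_i$. Gronwall's inequality gives, for $t\le T$,
\begin{equation}\label{eq:der}
 \|\partial_ix(t)\|_1\le CR_i,\qquad\|\partial_i\partial_jx(t)\|_1\le CR_iR_j,\qquad R_i=e^{B_i^*}\sum_lx_le^{B_l^*},
\end{equation}
where $C$ depends only on $\theta$ and $T$. Here we used $\|\partial_i\omega(t)\|_1/\|\omega(t)\|_1\le R_i$, which follows from Jensen's inequality. Every moment of $R_i$ is bounded uniformly in $i$ and $x\in\Delta$.

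If initial values converge in $\Delta$, the paths $\omega$ converge in probability, uniformly on $[0,T]$. So do the solutions and the derivatives in \eqref{eq:der}. Approximating by finitely supported initial values, we obtain from It\^o's formula
\begin{equation}\label{eq:V}
 V(t)=M(t)+\int_0^t\big[1-(\theta+1)H(x(s))\big]\dd s,
\end{equation}
where $M=\sum_i\int x_i\,\dd B_i$ is a continuous martingale with $\langle M\rangle_t=2\int_0^tH(x(s))\,\dd s\le2t$. Expectation for the diffusion started at $x$ is denoted by $\mathbf E_x$.

\subsection{Invariance and the stationarity equation}

\begin{lemma}\label{l:inv}
For any $\theta\in\R$, a proper prior is invariant if and only if it satisfies \eqref{eq:stat}.
\end{lemma}

\begin{proof}
Let $f\in\mathcal A$ and $u_t(x)=\mathbf E_xf(x(t))$. This function depends only on the ranked coordinates of $x$. By Section~\ref{app:constr}, its first and second partial derivatives are continuous on $\Delta$ and bounded, uniformly in the indices and in $t\le T$.

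On $\Delta$, the flow defining $D_i$ is $x+\epsilon(t)(\mathbf e_i-x)$, with $\epsilon(0)=0$, $\epsilon'(0)=x_i$ and $\epsilon''(0)=x_i-2x_i^2$. Therefore
\begin{equation}\label{eq:Gdir}
 G_\theta u(x)=\sum_ix_i^2\Big\{u''(x)[\mathbf e_i-x,\mathbf e_i-x]-(\theta+2)\,u'(x)[\mathbf e_i-x]\Big\}.
\end{equation}
Written in terms of partial derivatives, the right side is an absolutely convergent series when $u=u_t$, and it is bounded and continuous on $\Delta$. For finitely supported $x$ we have $D_i=\partial/\partial y_i$ and $\sum_iD_i=0$ on functions of $x$, so $G_\theta$ is the generator of \eqref{eq:sde}. The Kolmogorov equations give
\begin{equation}\label{eq:kol}
 u_t(x)-f(x)=\int_0^tG_\theta u_s(x)\,\dd s=\int_0^t\mathbf E_x[G_\theta f(x(s))]\,\dd s.
\end{equation}
By continuity, \eqref{eq:kol} holds on all of $\Delta$. The last expression shows that invariance implies \eqref{eq:stat}.

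Conversely, assume \eqref{eq:stat}, and fix $u=u_s$. Let $\hat x$ be the empirical frequencies of $X_1,\dots,X_n$, and let $f_n(x)=\E_xu(\hat x)$. Since $u(\hat x)$ is a function of $\Pi_n$, we have $f_n\in\mathcal A$. Differentiating the product law of the sample in the direction $\mathbf e_i-x$ amounts to replacing one observation by $i$. With $h_1=\mathbf e_i-\mathbf e_{X_1}$ and $h_2=\mathbf e_i-\mathbf e_{X_2}$, this gives
\begin{align*}
 f_n'(x)[\mathbf e_i-x]&=\E_x\int_0^1u'\Big(\hat x+\frac{ah_1}n\Big)[h_1]\,\dd a,\\
 f_n''(x)[\mathbf e_i-x,\mathbf e_i-x]&=\frac{n-1}n\,\E_x\int_0^1\!\!\int_0^1u''\Big(\hat x+\frac{ah_1+bh_2}n\Big)[h_1,h_2]\,\dd a\,\dd b.
\end{align*}
Now $\hat x\to x$ in $\ell^1$ almost surely, and $h_1,h_2$ are independent with mean $\mathbf e_i-x$. By \eqref{eq:Gdir} and dominated convergence, $G_\theta f_n\to G_\theta u$ pointwise and boundedly on $\Delta$. Thus $\nu(G_\theta u_s)=0$, and \eqref{eq:kol} gives $\nu(u_t)=\nu(f)$. As $\mathcal A$ is dense in $C(\nabla)$, the prior is invariant.
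\end{proof}

\section{Proofs of main results}

\subsection{Proof of Proposition~\ref{pr:red}}

(i) Let $N_i$ be the count of species $i$ in $X_1,\dots,X_n$. Along the flow defining $D_i$, the likelihood ratio of this sample is $e^{tN_i}(1+x_i(e^t-1))^{-n}$. Writing $g=g(\Pi_m)$, we get
\[
 D_if=\E_x[g\,(N_i-nx_i)],\qquad D_i^2f=\E_x\big[g\,\{(N_i-nx_i)^2-nx_i(1-x_i)\}\big].
\]
Summing over $i$,
\[
 Af=\E_x\Big[g\Big(\sum_ix_iN_i-nH\Big)\Big],\qquad
 Lf=\E_x\Big[g\Big(\sum_iN_i(N_i-1)-2n\sum_ix_iN_i+n(n+1)H\Big)\Big].
\]
Hence $Lf+2nAf=\E_x[g\,\{\sum_iN_i(N_i-1)-n(n-1)H\}]$, which is \eqref{eq:key}.

(ii) Put $\Lambda(f)=\nu((W-S)f)$ and $c_n=n(n-1)(1-q_n)/q_n$. We have
\[
 e_n=q_n\big(\E[S\mid\Pi_n]-\hat S_n\big)-(1-q_n)\,\E[W-S\mid\Pi_n].
\]
Multiplying by $g(\Pi_m)$ and using \eqref{eq:key}, we obtain
\begin{equation}\label{eq:lin}
 \nu(Lf)+2n\,\nu(Af)=c_n\Lambda(f)+n(n-1)q_n^{-1}\,\E[g\,e_n].
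\end{equation}
The last term tends to zero along a subsequence that does not depend on $f$. By \eqref{eq:ALp},
\begin{equation}\label{eq:varhat}
 LH+2nAH=4(n-2)(p_3-H^2)+2H(1-H),
\end{equation}
and $p_3\ge H^2$ by the Cauchy--Schwarz inequality. Since $\nu$ is nontrivial, the left side of \eqref{eq:lin} for $f=H$ stays away from zero. Thus $\Lambda(H)\ne0$. Put $\rho(f)=\Lambda(f)/\Lambda(H)$. Eliminating $c_n$ gives, along the subsequence,
\[
 \big[\nu(Lf)-\rho(f)\nu(LH)\big]+2n\big[\nu(Af)-\rho(f)\nu(AH)\big]\longrightarrow0.
\]
Both brackets must vanish. If $\nu(AH)>0$, then \eqref{eq:stat} holds with $\theta=\nu(LH)/\nu(AH)$.

It remains to exclude $\nu(AH)=0$. In that case $p_3=H^2$ almost surely, so $P$ is $\mathbf 0$ or uniform on finitely many species. At such points $D_iH=0$ for all $i$ and $LH=2H(1-H)$. The vanishing of the first bracket for $f=\varphi(H)$ then reads
\[
 2\,\nu\big(\varphi'(H)H(1-H)\big)=\frac{\nu(LH)}{\Lambda(H)}\,\nu\big((W-S)\varphi(H)\big).
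\]
This holds for polynomials $\varphi$, hence for all $\varphi\in C^1[0,1]$. Now $H$ takes values in $\{0,1,1/2,1/3,\dots\}$ and has an atom at some $1/k$ with $k\ge2$. Choose $\varphi$ supported near $1/k$, with $\varphi(1/k)=0$ and $\varphi'(1/k)=1$. The left side is positive and the right side is zero, a contradiction. \qed

\subsection{Additional lemmas}

The first lemma disposes of small values of $\theta$ and of improper frequencies.

\begin{lemma}\label{l:excl}
Let $\nu$ satisfy \eqref{eq:stat}. If $\theta\le-1$, then $\nu$ is trivial. If $\theta>-1$, then $\nu$-almost every $x$ is proper or equal to $\mathbf 0$.
\end{lemma}

\begin{proof}
Let $\beta_r=\nu(p_r-p_{r+1})\ge0$, so that $\sum_{r\ge2}\beta_r\le1$. By \eqref{eq:ALp} and the inequality $Hp_r\ge p_{r+2}$, for all large $r$,
\[
 0=r^{-1}\nu(G_\theta p_r)=\nu\big((r-1)p_r-(\theta+2r)p_{r+1}+(\theta+r+1)Hp_r\big)\ge(r-1)\beta_r-(\theta+r+1)\beta_{r+1}.
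\]
If $\theta\le-1$, then $(r-1)\beta_r$ is eventually nondecreasing. Summability forces $\beta_r=0$ for large $r$. Hence all $x_i\in\{0,1\}$ almost surely, and $\nu$ is trivial.

For the second claim let $\psi_n(u)=u(1-u)^n-u$ and $h_n=1+\sum_j\psi_n(x_j)\in\mathcal A$. Then $h_n\to x_0$ boundedly. Also $\psi_n'(u)\to-1$ and $u\psi_n''(u)\to0$ boundedly on $(0,1]$. Direct differentiation gives
\begin{align*}
 G_\theta h_n&=\sum_j\big[(\theta+2)\psi_n'(x_j)x_j(H-x_j)+\psi_n''(x_j)x_j^2(1-2x_j+H)\big]\longrightarrow(\theta+2)Hx_0,\\
 \sum_i(D_ih_n)^2&=\sum_ix_i^2\Big(\psi_n'(x_i)-\sum_jx_j\psi_n'(x_j)\Big)^2\longrightarrow Hx_0^2,
\end{align*}
both boundedly. Therefore $G_\theta(h_n^2)=2h_nG_\theta h_n+2\sum_i(D_ih_n)^2\to2(\theta+3)Hx_0^2$ boundedly, and $\nu(Hx_0^2)=0$.
\end{proof}

The next lemma is the one-sided prediction rule. For a partition $\lambda$ of $\{1,\dots,n\}$ whose block containing $1$ has size $n_1$, define
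\[
 \Phi_\lambda(x)=n_1\,\Prob_x(\Pi_n=\lambda)-(\theta+n)\,\Prob_x(\Pi_n=\lambda,\ X_{n+1}=X_1).
\]
The proof combines the Bismut formula \citep{Elw94} with time reversal. The linearized flow is the law of a random walk on the species, as in the representation that goes back to \citet{Hel94}. We write $x_{(k)}$ for the $k$th largest coordinate of $x$.

\begin{lemma}\label{l:ineq}
Let $\theta>0$, $k\ge1$ and $\delta>0$. There are numbers $\epsilon_T$, tending to zero as $T\to\infty$, such that for every $\lambda$ and every $x\in\Delta$,
\[
 \mathbf E_x\Phi_\lambda(x(T))\ge-\frac12\,\mathbf E_x\Big(\frac1T\int_0^T\big[1-(\theta+1)H(x(t))\big]\dd t\Big)_-
 -\frac\theta k-\frac\theta T\int_0^T\mathbf E_x\frac{\delta}{\delta+x_{(k)}(t)}\,\dd t-\epsilon_T.
\]
\end{lemma}

\begin{proof}
Both sides are continuous on $\Delta$, so we may assume that there are $N<\infty$ species, provided that $\epsilon_T$ does not depend on $N$. Regard $V$ as the function $\log\sum_ie^{y_i}$ on $\R^N$. Its gradient is $x$ and its Hessian is $C=\operatorname{diag}(x)-xx^{\top}$. We have $\dd y=\dd B-\theta x\,\dd t$ and $D_j=\partial/\partial y_j$.

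\emph{Step 1: integration by parts.} Fix $j$. Given the path, let $\eta$ solve $\eta'=\theta C\eta$ on $[0,T]$ with terminal value $\eta(T)=\mathbf e_j$. Put
\[
 m(t)=\ip{\eta(t)}{x(t)},\qquad s_j=\frac1{2T}\Big(\int_0^T\ip{\eta}{\dd y}-\theta\int_0^Tm\,\dd t\Big).
\]
Since $\eta$ is continuously differentiable, the first integral is a pathwise Riemann--Stieltjes integral. We claim that, for every starting point and every bounded $F$ with bounded continuous gradient,
\begin{equation}\label{eq:ibp}
 \mathbf E\big[(D_jF-\theta x_jF)(y(T))\big]=\mathbf E\big[F(y(T))\,s_j\big].
\end{equation}
Let $Q_T$ be the transition operator of $y$, and let $g\in C_c^\infty(\R^N)$. The Bismut formula states that
\[
 D_jQ_Tg(y)=\mathbf E_y[g(y(T))\,\Xi],\qquad\Xi=\frac1{2T}\int_0^T\ip{\xi}{\dd y+\theta x\,\dd t},
\]
where $\xi'=-\theta C\xi$ and $\xi(0)=\mathbf e_j$. The diffusion is reversible for $e^{-\theta V}\dd y$, so the path measure with this initial measure is invariant under $t\mapsto T-t$. This reversal turns $\Xi$ into $-s_j$. Therefore
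\begin{align*}
 \int e^{-\theta V}g\;Q_T(D_jF-\theta x_jF)\,\dd y&=\int Q_Tg\;D_j(e^{-\theta V}F)\,\dd y
 =-\int e^{-\theta V}F\;\mathbf E_y[g(y(T))\,\Xi]\,\dd y\\
 &=\int e^{-\theta V}g\;\mathbf E_y[F(y(T))\,s_j]\,\dd y.
\end{align*}
There are no boundary terms, because the drift is bounded and so $Q_Tg$ and its gradient have Gaussian decay. This proves \eqref{eq:ibp} for almost every starting point. Both sides are continuous in the starting point, so the claim follows.

Apply \eqref{eq:ibp} to $F_j=\Prob_x(\Pi_n=\lambda,\ X_1=j)$. We have $0\le F_j\le x_j$ and $D_jF_j=(n_1-nx_j)F_j$. Summing over $j$ gives
\begin{equation}\label{eq:neg}
 \mathbf E_x\Phi_\lambda(x(T))=\mathbf E_x\sum_jF_j(x(T))\,s_j\ge-\mathbf E_x\sum_jx_j(T)\,(s_j)_-.
\end{equation}

\emph{Step 2: properties of $\eta$.} In coordinates, $\eta_i'=\theta x_i(\eta_i-m)$. Backward in time, this is the Kolmogorov equation of a chain that jumps from $i$ to $l$ at rate $\theta x_ix_l$. Hence $\eta(t)$ is a probability vector. With $v=\sum_ix_i(\eta_i-m)^2$ we have $(\|\eta\|_2^2)'=2\theta v$, so
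\begin{equation}\label{eq:v}
 \int_0^Tv\,\dd t\le\frac1{2\theta},\qquad\int_0^T\sqrt v\,\dd t\le\sqrt{\frac T{2\theta}}.
\end{equation}
If $N\ge k$, one of the $k$ most frequent species has $\eta_i\le1/k$. Hence $x_{(k)}(m-1/k)_+\le\sqrt v$, which is also true if $N<k$. Since $m\le1$, it follows that
\begin{equation}\label{eq:m}
 m\le\frac1k+\frac\delta{\delta+x_{(k)}}+\frac{\sqrt v}\delta.
\end{equation}
Finally let $w_i(t)=e^{-\theta I_i(t)}\in(0,1]$. Then $(w_i\eta_i)'=-\theta w_ix_im$, so
\begin{equation}\label{eq:eta0}
 \eta_i(0)=w_j(T)\,\ind_{[i=j]}+\theta\int_0^Tw_ix_im\,\dd t.
\end{equation}

\emph{Step 3: a lower bound for $s_j$.} Let $z_i=\log x_i=y_i-V\le0$. Since $\sum_i\eta_i=1$ and $V(0)=0$, we have $\int_0^T\ip\eta{\dd y}=V(T)+\int_0^T\ip\eta{\dd z}$. Integrating by parts and using \eqref{eq:eta0},
\[
 \int_0^T\ip\eta{\dd z}=z_j(T)-w_j(T)z_j(0)-\theta\int_0^Tm\sum_iw_ix_iz_i(0)\,\dd t-\theta\int_0^T\sum_ix_i(\eta_i-m)z_i\,\dd t.
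\]
In the last integral write $z_i=w_iz_i+(1-w_i)z_i$, and drop the nonnegative contribution $-\theta\int\sum_ix_i\eta_iw_iz_i\,\dd t$. This leaves
\begin{equation}\label{eq:three}
\begin{split}
 \int_0^T\ip\eta{\dd z}\ge{}&z_j(T)-w_j(T)z_j(0)+\theta\int_0^Tm\sum_iw_ix_i\,(z_i-z_i(0))\,\dd t\\
 &-\theta\int_0^T\sum_ix_i(\eta_i-m)(1-w_i)z_i\,\dd t.
\end{split}
\end{equation}
Let $R=2+\log(1+\theta T)$. For $t\le T$ we have
\begin{equation}\label{eq:two}
 z_i(t)-z_i(0)\ge-\frac{x_i(0)}{x_i(t)},\qquad\sum_ix_i(1-w_i)z_i^2\le2R^2.
\end{equation}
The first bound is $\log u\le u$. In the second, the species with $|z_i|\le R$ contribute at most $R^2$. For the others $x_iz_i^2\le R^2e^{-R}$, while $\sum_i(1-w_i)\le\theta T\le e^R$.

By \eqref{eq:two}, the first integral term in \eqref{eq:three} is at least $-\theta\int_0^Tm\,\dd t$. By the Cauchy--Schwarz inequality, \eqref{eq:v} and \eqref{eq:two}, the second is at least $-R\sqrt{\theta T}$. Moreover $z_j(T)-w_j(T)z_j(0)\ge-\zeta_j$, where
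\[
 \zeta_j=\frac{x_j(0)}{x_j(T)}+(1-w_j(T))\,|z_j(T)|,\qquad\sum_jx_j(T)\zeta_j\le1+\sqrt2R.
\]
Altogether,
\[
 2Ts_j\ge V(T)-\zeta_j-2\theta\int_0^Tm\,\dd t-R\sqrt{\theta T}.
\]
Insert this in \eqref{eq:neg}. Bound $\int_0^Tm\,\dd t$ by \eqref{eq:m} and \eqref{eq:v}, and use \eqref{eq:V} with $\mathbf E|M(T)|\le\sqrt{2T}$. The lemma follows with $\epsilon_T=O(T^{-1/2}\log T)$, where the constant depends only on $\theta$ and $\delta$.
\end{proof}

The last lemma compares a growing population with one without interaction.

\begin{lemma}\label{l:free}
Let $\nu$ be an ergodic invariant law with $K=\infty$, and suppose that $\sigma:=1-(\theta+1)\nu(H)>\theta_-$. There are a probability measure $\tilde\kappa$ on $(0,1)$ with mean $\sigma$, and a coupling of $x\sim\nu$ with $\tilde x\sim\tilde\nu:=\int\PD(\alpha,0)\,\tilde\kappa(\dd\alpha)$, such that
\[
 \sum_{n\ge1}(\log x_n-\log\tilde x_n-c)^2<\infty
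\]
almost surely, for some finite random variable $c$.
\end{lemma}

\begin{proof}
Regard a solution of \eqref{eq:sde} as an unlabeled family of paths $y_i$, up to a common additive constant. The solutions started from $\nu$ at times $-T$ are consistent as $T$ varies. They define a solution on the whole time axis, whose law is invariant under time shifts. We normalize it by $V(0)=0$. For each $t$, when the species are enumerated using the past up to $t$, the increments of the $B_i$ after $t$ are independent Brownian motions, independent of that past. By \eqref{eq:V} and the ergodic theorem,
\begin{equation}\label{eq:speed}
 V(t)/t\to\sigma\qquad\text{almost surely as }t\to\pm\infty.
\end{equation}
Here the martingale term is negligible by the Borel--Cantelli lemma, since its oscillation over $[-n,n]$ exceeds any fixed multiple of $n$ with exponentially small probability.

\emph{Step 1: the penalties are finite.} Put $J_i(t)=\int_{-\infty}^tx_i(s)\,\dd s$ and $J_i^+(t)=\int_t^\infty x_i(s)\,\dd s$. For $t\ge0$ we have $x_i(t)\le\exp\{B_i(t)-B_i(0)+\theta_-t-V(t)\}$. By \eqref{eq:speed}, almost surely $J_i^+(0)<\infty$ for all $i$. For $b>0$, stationarity gives
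\[
 \E\sum_ix_i(0)\,\ind_{[J_i^+(0)\le b]}\,J_i(0)=\E\sum_ix_i(0)\int_0^\infty x_i(t)\,\ind_{[J_i^+(t)\le b]}\,\dd t\le b.
\]
Hence all $J_i(0)$ are finite almost surely. We can therefore define
\[
 \tilde y_i(t)=y_i(t)+\theta J_i(t),\qquad\text{so that}\qquad\tilde y_i(t)-\tilde y_i(s)=B_i(t)-B_i(s).
\]

\emph{Step 2: few species have been penalized.} Let $y_i^*=\max(y_i(0),\tilde y_i(0))$. We claim that, for a finite random $C$,
\begin{equation}\label{eq:few}
 \sum_i\min(J_i(0),1)\,\ind_{[y_i^*>-d]}\le C(1+d)\qquad\text{for all }d\ge0.
\end{equation}
The left side equals $\int_{-\infty}^0\sum_ix_i(t)\,\ind_{[J_i(t)\le1,\ y_i^*>-d]}\,\dd t$. Let $\epsilon=(\sigma-\theta_-)/3$. If $t\le0$ and $J_i(t)\le1$, then, for either sign of $\theta$,
\[
 y_i^*\le V(t)+\theta_++\theta_-|t|+B_i(0)-B_i(t)\le C_1-2\epsilon|t|+B_i(0)-B_i(t),
\]
where $C_1\ge0$ is finite by \eqref{eq:speed} and does not depend on $i$ or $t$. If in addition $y_i^*>-d$ and $|t|\ge(C_1+d)/\epsilon$, then $B_i(0)-B_i(t)>\epsilon|t|$. So the left side of \eqref{eq:few} is at most
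\[
 \frac{C_1+d}\epsilon+\int_{-\infty}^0\sum_ix_i(t)\,\ind_{[B_i(0)-B_i(t)>\epsilon|t|]}\,\dd t.
\]
The integral has expectation at most $\int_0^\infty e^{-\epsilon^2t/4}\dd t<\infty$. This proves \eqref{eq:few}.

\emph{Step 3: the law of the free system.} By \eqref{eq:few}, at most $C(1+d)$ species have $J_i(0)>1$ and $y_i^*>-d$. For the species with $J_i(0)\le1$ we have $\tilde y_i(0)\le y_i(0)+\theta_+$. Hence $\sum_ie^{\tilde y_i(0)}<\infty$. Let $\tilde V(t)=\log\sum_ie^{\tilde y_i(t)}$, and let $\tilde x(t)$ be the decreasing rearrangement of $(e^{\tilde y_i(t)-\tilde V(t)})_i$.

The construction commutes with time shifts, so the laws of $\tilde x(t)$ and of $\tilde V(t)-V(t)$ do not depend on $t$. Moreover, $\tilde x(0)$ is determined by the past up to time $0$, and $\tilde x(1)$ is obtained from it by independent lognormal reweighting. By (F2), $\tilde x(0)$ has a law $\tilde\nu=\int\PD(\alpha,0)\,\tilde\kappa(\dd\alpha)$. By \eqref{eq:speed}, $\tilde V(t)/t\to\sigma$ in probability. Formula \eqref{eq:V} with $\theta=0$ then shows that $t^{-1}\int_0^t[1-H(\tilde x(s))]\dd s\to\sigma$ in probability. Taking expectations gives $\sigma=1-\tilde\nu(H)=\int\alpha\,\tilde\kappa(\dd\alpha)$.

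\emph{Step 4: comparison of the ranked sequences.} Let $y_{(n)}$ and $\tilde y_{(n)}$ be the decreasing rearrangements of $y_i(0)$ and $\tilde y_i(0)$, and let $\gamma_n=|y_{(n)}-\tilde y_{(n)}|$. It remains to prove $\sum_n\gamma_n^2<\infty$. The estimates below hold almost surely, with random constants. By (F1) and $\Gamma_n=n+O(n^{2/3})$, there are random $c_0$ and $\alpha$ with
\begin{equation}\label{eq:rank}
 \tilde y_{(n)}=c_0-\alpha^{-1}\log n+O(n^{-1/3}).
\end{equation}
The differences $y_i(0)-\tilde y_i(0)$ all have the same sign, and so do the differences $y_{(n)}-\tilde y_{(n)}$. Hence, as $d\to\infty$,
\[
 \sum_n\big|(y_{(n)}+d)_+-(\tilde y_{(n)}+d)_+\big|=\sum_i\big|(y_i(0)+d)_+-(\tilde y_i(0)+d)_+\big|=O(d^2).
\]
The last bound follows from \eqref{eq:few}, because the $i$th term vanishes unless $y_i^*>-d$, and is then at most $\min(|\theta|J_i(0),\,d+\max_ly_l^*)$. Taking $d=1-\tilde y_{(N)}$ gives
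\begin{equation}\label{eq:l1}
 \sum_{n\le N}\min(\gamma_n,1)=O(\log^2N).
\end{equation}
By \eqref{eq:rank}, $\tilde y_{(l)}-\tilde y_{(n)}=O(n^{-1/3})$ when $|l-n|\le n^{2/3}$. Since $y_{(l)}$ is decreasing in $l$, it follows that $\gamma_l\ge\gamma_n-O(n^{-1/3})$ for all $l\in[n-n^{2/3},n]$ if $y_{(n)}\ge\tilde y_{(n)}$, and for all $l\in[n,n+n^{2/3}]$ otherwise. Together with \eqref{eq:l1} for $N=2n$, this yields $\gamma_n=O(n^{-1/3})$. Using \eqref{eq:l1} once more,
\[
 \sum_{N<n\le2N}\gamma_n^2=O(N^{-1/3}\log^2N).
\]
Summing over $N=2,4,8,\dots$ completes the proof, with $c=\tilde V(0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dyn}}

Part (iii) is Lemma~\ref{l:inv}. The points $\mathbf 0$ and $\mathbf 1$ are fixed by the flows defining the $D_i$, so trivial priors satisfy \eqref{eq:stat} for every $\theta$. With Lemma~\ref{l:excl}, this proves (ii).

Let $\theta>-1$. For $\nu=\PD(\sigma,\theta)$, formula \eqref{eq:pdpost} shows that \eqref{eq:lin} holds for all large $n$ with $e_n=0$ and $c_n=(\theta+1)(\theta+2n)$. Comparing coefficients of $n$ gives $\nu(Lf)=\theta\,\nu(Af)$. So every mixture \eqref{eq:mix} satisfies \eqref{eq:stat}.

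Conversely, the priors satisfying \eqref{eq:stat} form a weakly compact convex set, and the mixtures \eqref{eq:mix} form a closed convex subset of it. By the Krein--Milman theorem, it suffices to show that every extreme point $\nu$ is such a mixture. The point mass at $\mathbf 0$ is $\PD(1,\theta)$. Any other extreme point gives no mass to $\mathbf 0$, so it is proper by Lemma~\ref{l:excl}. By Lemma~\ref{l:inv} it is an extreme invariant law, hence ergodic. The dynamics preserves $K$, so $K$ is almost surely constant. Put $\sigma=1-(\theta+1)\nu(H)$, and note that
\begin{equation}\label{eq:sigth}
 \sigma+\theta=(\theta+1)(1-\nu(H))>0\qquad\text{if }K\ge2.
\end{equation}

\emph{Case 1: $K=k<\infty$.} If $k=1$, then $\nu=\PD(-\theta,\theta)$. Let $k\ge2$ and label the species uniformly at random. We obtain an invariant probability measure for the projection of $y$ on the hyperplane $\sum_iy_i=0$. This projection is a nondegenerate diffusion with smooth bounded drift, reversible for $e^{-\theta V}\dd y$. Having an invariant probability measure, it is recurrent, and its invariant measure is unique up to a constant \citep[Chapter~4]{Pin95}. In terms of frequencies, $e^{-\theta V}\dd y$ is proportional to $\prod_ix_i^{\theta/k-1}\dd x$. This measure must be finite, so $\theta>0$ and $\nu=\PD(-\theta/k,\theta)$.

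\emph{Case 2: $K=\infty$ and $\sigma\le0$.} By \eqref{eq:sigth}, $\theta>0$. Integrate the inequality of Lemma~\ref{l:ineq} with respect to $\nu$, and let $T\to\infty$. Invariance and the ergodic theorem give
\[
 \nu(\Phi_\lambda)\ge\frac\sigma2-\frac\theta k-\theta\,\nu\Big(\frac\delta{\delta+x_k}\Big).
\]
Since $x_k>0$ almost surely, letting $\delta\to0$ and then $k\to\infty$ yields $\nu(\Phi_\lambda)\ge\sigma/2$. On the other hand, summing over all partitions $\lambda$ of $\{1,\dots,n\}$,
\[
 \sum_\lambda\nu(\Phi_\lambda)=1+(n-1)\nu(H)-(\theta+n)\nu(H)=\sigma.
\]
For $n=1$ we get $\sigma\ge\sigma/2$, so $\sigma=0$. For any $n$, the numbers $\nu(\Phi_\lambda)$ are then nonnegative with sum zero, so they all vanish. This is the rule \eqref{eq:pred} with $\sigma=0$ for the species of $X_1$. By exchangeability it holds for every observed species. Thus $\nu=\PD(0,\theta)$.

\emph{Case 3: $K=\infty$ and $\sigma>0$.} By \eqref{eq:sigth}, $\sigma>\theta_-$. Take the coupling $(x,\tilde x)$ of Lemma~\ref{l:free}. Let $Q^\theta$ be the transition kernel of the ranked frequencies over one unit of time.

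The drift in \eqref{eq:sde} has $\ell^2$ norm at most $|\theta|$. By Girsanov's theorem, the law of $y(1)$ started from $x$ is therefore equivalent to $\bigotimes_nN(\log x_n,2)$. By Lemma~\ref{l:free} and the Cameron--Martin theorem, this product is almost surely equivalent to $\bigotimes_nN(\log\tilde x_n+c,2)$. The common shift $c$ does not affect the frequencies, so $Q^\theta(x,\cdot)$ and $Q^0(\tilde x,\cdot)$ are almost surely equivalent. Since $\nu Q^\theta=\nu$ and $\tilde\nu Q^0=\tilde\nu$, the laws $\nu$ and $\tilde\nu$ have the same null sets.

The mean of $\tilde\kappa$ is $\sigma>-\theta$, so $\tilde\kappa$ gives positive mass to $\{\alpha>-\theta\}$. Let $\kappa$ be $\tilde\kappa$ conditioned on this set, and put $\nu'=\int\PD(\alpha,\theta)\,\kappa(\dd\alpha)$. By (F1), $\nu'\ll\tilde\nu\ll\nu$. The law $\nu'$ is proper and satisfies \eqref{eq:stat}, so it is invariant. An invariant probability measure that is absolutely continuous with respect to an ergodic one coincides with it. Hence $\nu=\nu'$, which has the form \eqref{eq:mix}. \qed

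\subsection{Proof of Theorem~\ref{th:main}}

Clearly (i) implies (ii). Assume (ii). A trivial prior has the form \eqref{eq:mix} for any $\theta>-1$, with $\kappa$ concentrated on $\{-\theta,1\}$. A nontrivial prior satisfies \eqref{eq:stat} for some real $\theta$ by Proposition~\ref{pr:red}. Theorem~\ref{th:dyn} then gives $\theta>-1$ and (iii).

Finally assume (iii). Conditionally on $\sigma$, the first formula in \eqref{eq:pdpost} holds, and its weight $q_n^\theta\in(0,1)$ does not depend on $\sigma$. Averaging over the posterior of $\sigma$ gives (i) with $W=(\theta+\sigma)/(\theta+1)$. This takes values in $[0,1]$ and is almost surely a function of $P$. \qed

\subsection{Proofs of Corollaries~\ref{cor:fin}--\ref{cor:aff}}

The law $\PD(\sigma,\theta)$ is proper with finitely many species if $\sigma=-\theta$, or if $\theta>0$ and $\sigma=-\theta/k$. It is a Pitman--Yor law in all other cases with $\sigma<1$. Corollaries~\ref{cor:fin} and~\ref{cor:inf} thus follow from Theorem~\ref{th:main}. When $\theta\le0$, the only finite case is the point mass at $\mathbf 1$, which is also a dynamic Dirichlet mixture, with $K=1$.

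In Corollary~\ref{cor:aff}, sufficiency is \eqref{eq:pdpost}. For necessity let $\mu=\nu(S)$, and consider the sample sizes at which the affine formula holds. Since $\hat S_n$ is unbiased,
\[
 b_n=\frac{\operatorname{Cov}(S,\hat S_n)}{\Var(\hat S_n)}=\frac{\Var(S)}{\Var(\hat S_n)},\qquad a_n=(1-b_n)\mu.
\]
When $0<H(x)<1$, the estimator $\hat S_n$ is not constant under $\Prob_x$. As $\nu$ is nontrivial, it follows that $b_n\in(0,1)$. So condition (ii) of Theorem~\ref{th:main} holds with $W=\mu$. Hence $\nu$ has the form \eqref{eq:mix}, and it has a second credibility formula, with guess $W^*=(\theta+\sigma)/(\theta+1)$.

Each of the two formulas expresses $\hat S_n-\E[S\mid\Pi_n]$ as a positive multiple of the corresponding $\E[S-W\mid\Pi_n]$. Therefore
\[
 \E[S-W^*\mid\Pi_n]=t_n\,\E[S-\mu\mid\Pi_n]
\]
for infinitely many $n$, with constants $t_n>0$. The two conditional expectations converge in $L^2$ to $S-W^*$ and $S-\mu$, and the latter is not zero. Hence $S-W^*=t(S-\mu)$ almost surely for some constant $t$. If $t\ne1$, then $S$ is a function of $\sigma$. The variance formula in \eqref{eq:pdpost} then forces $\sigma\in\{-\theta,1\}$, so $\nu$ would be trivial. Thus $t=1$ and $W^*=\mu$. The discount is therefore constant, and $\nu$ is a single nontrivial law $\PD(\sigma,\theta)$. \qed

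\end{document}
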